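# A Short Proof of the Validity of Randomization Inference in Shift-Share Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez, Ferman and Oliveira (2022) propose studentized randomization tests for shift-share designs. Their main theorem states that the simulated statistic is asymptotically standard normal, even if the shocks are simulated from the wrong distribution. We give a self-contained proof built on one Taylor expansion and one telescoping sum. It needs no central limit theorem, no consistency result for the standard error, no Slutsky lemma and no subsequences. The proof also shows that the theorem is false as printed, because a centering condition is missing. This condition holds in the authors' three examples, and under their hypotheses it is necessary and sufficient for their conclusion.

## 1 Introduction

A shift-share instrument combines sector-level shocks using weights that measure how exposed each region is to each sector. Well-known applications include Bartik (1991) and Autor et al. (2013).

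Adão et al. (2019) (henceforth, AKM) and Borusyak et al. (2022) (henceforth, BHJ) develop standard errors for these designs that are justified when there are many sectors. Borusyak and Hull (2021) (henceforth, BH) use randomization inference (RI), which works with any number of sectors but requires knowledge of how shocks are assigned. Alvarez et al. (2022) (henceforth, AFO) obtain both guarantees by applying RI to a studentized statistic. Their main theorem, Proposition 2, gives a standard normal limit for the conditional distribution of the simulated statistic. Its proof has four parts: a variance bound for the denominator, a passage to almost surely convergent subsequences, the Lindeberg–Feller theorem for the numerator, and a Slutsky argument for the ratio.

In this paper, we treat the ratio in a single step. Each sector contributes a term $\xi_j$ to the numerator and $\xi_j^2$ to the squared denominator. We replace this pair by a normal variable and a constant, one sector at a time. At the end, the numerator is exactly normal and the denominator is not random. A fixed cutoff spares us any separate study of small denominators. The error bound holds for each sample size, so it applies directly to conditional distributions. Even with an elementary proof of the Lindeberg–Feller theorem (Chin, 2021), AFO's route is a replacement argument plus three further steps. Ours is the replacement argument alone.

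The theorem cannot be proved exactly as printed. Its hypotheses allow simulated shocks with nonzero means, and we give an example that satisfies them in which a 5% test has a limiting rejection rate of about 24%. We identify the missing condition and show that it is necessary, so our result covers every case in which AFO's statement is true. We also derive their theorem for the unrestricted standard error from the triangle inequality, with one assumption fewer.

Our argument draws on a long literature. The replacement method is due to Lindeberg (1922), and Pippenger (2012) shows that replacing by constants gives the law of large numbers. The closest work is the preprint arXiv:2612.12753 (2026), which already absorbs centered observations into a Gaussian term while replacing their contribution to the denominator by its expectation. That paper seeks much stronger Wasserstein bounds, and combines the replacement with a large auxiliary Gaussian component, an exponential moment bound and a transport inequality. Our observation is that, for AFO's theorem, the replacement and a cutoff are all that is needed. For smoothing of the denominator and Berry–Esseen bounds, see Bentkus and Götze (1996) and Bentkus et al. (1996). An analogue of our centering condition appears in the general theory of self-normalized sums; see Shao (2018) and Li et al. (2026). Our proofs rely on none of these results.

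## 2 Main results

### 2.1 Setting

There are $N$ units and $J$ sectors. The $N\times J$ matrix $S=(s_{ij})$ holds the exposures, $g\in\mathbb R^J$ holds the shocks, and $Z=Sg$ is the instrument. The vectors of treatments and outcomes are $X$ and $Y$. To test that the treatment effect equals $b$, one forms the residuals $e=Y-bX$ and the statistic

$$
T_1(g,S,e)=\frac{\sum_j g_j\sum_i s_{ij}e_i}{\sqrt{\sum_j g_j^2\left(\sum_i s_{ij}e_i\right)^2}}. \tag{1}
$$

Up to the sign of $Z'X$, this is the $t$-ratio with the null-imposed standard error of AKM and BHJ. When $X=Z$, AFO also consider the $t$-ratio $T_2(g,S,e)$ with the unrestricted standard error. It is obtained from (1) by replacing $e$, in the denominator only, with $e-Z(Z'e)/(Z'Z)$, where $Z=Sg$.

We write $\hat T=T(g,S,e)$ for an observed statistic and $T^*=T(g^*,S,e)$ for its value at simulated shocks $g^*$. A ratio with zero denominator is set to zero. Constants count as normal variables, $W$ denotes a standard normal variable, and $\Phi$ is its distribution function.

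### 2.2 Randomization inference in shift-share designs

#### 2.2.1 Finite-sample results

For completeness, we begin with AFO's finite-sample guarantee. Let $Y=\beta X+\epsilon$, and let $\mathbb H[\cdot\mid S,\epsilon]$ be the researcher's model for the law of $g$ given $(S,\epsilon)$. Given the data, she makes $L$ independent draws from $\mathbb H[\cdot\mid S,e]$ and computes the simulated values $T^{*(1)},\dots,T^{*(L)}$ of some statistic $T(g,S,e)$. Let $H_b$ be their common conditional distribution function, and put

$$
\hat H_b(c)=\frac{1+\#\{l:T^{*(l)}\le c\}}{L+1}.
$$

**Proposition 1.** *Suppose that $\beta=b$ and that $\mathbb H$ is correctly specified. Let $\alpha\in(0,1)$ and $n=L+2-\lceil\alpha(L+1)\rceil$. Given $(S,\epsilon)$, the statistic $\hat T$ has distribution function $H_b$, and both of the following tests have level $\alpha$:*

1. *reject when $\hat T$ exceeds the $1-\alpha$ quantile of $H_b$;*
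2. *reject when $\hat T$ exceeds the $(n+1)/(L+1)$ quantile of $\hat H_b$, taken to be $+\infty$ if $n>L$.*

The proof, in Appendix A.1.1, is the classical rank argument for Monte Carlo tests (Dwass, 1957). AFO state the level given $(S,X,Y)$. We condition on $(S,\epsilon)$ because $(S,X,Y)$ may reveal $g$.

#### 2.2.2 Asymptotic results

Now let $J\to\infty$, with all quantities allowed to depend on $J$. As in AFO, outcomes are $Y_i=\beta_iX_i+\epsilon_i$, where $\beta_i$, $\epsilon_i$ and $S$ are not random. The null hypothesis is $\beta=b$, where $\beta=\sum_i\mathbb E[X_iZ_i]\beta_i/\sum_i\mathbb E[X_iZ_i]$.

Let $\mathbb P_*$ and $\mathbb E_*$ denote probability and expectation given $(X,g)$. Under $\mathbb P_*$ the residuals $e$ are constants. Put

$$
v_J=\sum_j\Big(\sum_i s_{ij}\Big)^2,\qquad \xi_j=\frac{g_j^*}{\sqrt{v_J}}\sum_i s_{ij}e_i,\qquad\text{so that}\qquad T_1^*=\frac{\sum_j\xi_j}{\sqrt{\sum_j\xi_j^2}}.
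$$

**Proposition 2 (Main theorem).** *Suppose that $g_1^*,\dots,g_J^*$ are independent under $\mathbb P_*$, and that*

- (i) $m_J:=\sum_j\mathbb E_*\xi_j\overset{p}{\to}0$;
- (ii) $q_J:=\sum_j\mathbb E_*\xi_j^2\overset{p}{\to}\sigma_*^2>0$;
- (iii) $\kappa_J:=\sum_j\mathbb E_*\xi_j^4\overset{p}{\to}0$.

*Then $\mathbb P_*[T_1^*\le c]\overset{p}{\to}\Phi(c)$ for all $c\in\mathbb R$ if and only if*

- (iv) $d_J:=\sum_j(\mathbb E_*\xi_j)^2\overset{p}{\to}0$.

Conditions (i)–(iii) are exactly those of AFO, who write $e_i$ in expanded form. AFO assert the conclusion without (iv). Their proof applies the Lindeberg–Feller theorem with $q_J$ in the role of the variance of the numerator, but that variance is $q_J-d_J$. Condition (iv) is automatic when the simulated shocks have conditional mean zero. Appendix A.2 reviews AFO's three examples and shows that (iv) does not follow from (i)–(iii).

The proposition rests on one inequality. Let $\mathcal C$ be the class of infinitely differentiable functions $h:\mathbb R\to[0,1]$ whose derivative has compact support.

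**Lemma 1.** *Let $\xi_1,\dots,\xi_J$ be any independent random variables with $\sum_j\mathbb E\xi_j^2=1$. Let $T=\sum_j\xi_j/(\sum_j\xi_j^2)^{1/2}$, and let $G$ be normal with the same mean and variance as $\sum_j\xi_j$. For each $h\in\mathcal C$ there is a constant $C_h$, depending only on $h$, such that*

$$
|\mathbb E h(T)-\mathbb E h(G)|\le C_h\sum_j\mathbb E|\xi_j|^3 .
$$

Both results are proved in Appendix A.1.2.

**Remark 1.** As in AFO, Proposition 2 holds whether or not the null is true. Condition (iii) is used only to obtain $\sum_j\mathbb E_*|\xi_j|^3\overset{p}{\to}0$, so it can be weakened to that requirement.

We turn to $T_2^*$. Let $Z^*=Sg^*$, and let $\hat\beta^*=b+Z^{*\prime}e/Z^{*\prime}Z^*$ be the estimator computed from the simulated outcomes $bZ^*+e$.

**Proposition 3.** *Suppose that the $g_j^*$ are independent under $\mathbb P_*$, that (i)–(iii) hold, and that*

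- (a) $N^{-1}Z^{*\prime}Z^*\overset{p}{\to}\pi^*>0$.

*Then $Nv_J^{-1/2}(\hat\beta^*-b)=O_p(1)$. Suppose also that*

- (b) $\sum_j\big(g_j^*\sum_i s_{ij}Z_i^*\big)^2=o_p(N^2)$.

*Then $T_2^*-T_1^*=o_p(1)$. Moreover, $\mathbb P_*[T_2^*\le c]\overset{p}{\to}\Phi(c)$ for all $c$ if and only if (iv) holds.*

The proof is in Appendix A.1.3. Conditions (a) and (b) are the first and third conditions of AFO's Proposition 3, with the double sum written as a square. Their second condition is not needed. AFO's two corollaries on the size of the tests take the following form.

**Corollary 1.** *Let $T=T_1$ under the hypotheses of Proposition 2, or $T=T_2$ under those of Proposition 3, and assume (iv). Suppose that, under the null, $\mathbb P[\hat T\le c]\to\Phi(\lambda c)$ for all $c$ and some $\lambda\ge1$. Then, for $\alpha\le1/2$, the null rejection probability of either test in Proposition 1 converges to a limit no larger than $\alpha$. Here $L$ may be fixed or tend to infinity. The same holds for $-T$, and hence for equal-tailed tests.*

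## 3 Conclusions

The large-sample validity of AFO's tests comes from one comparison. Up to third-order terms, a sector's contribution to the numerator and squared denominator can be exchanged for a normal variable and a constant. Summing over sectors proves the main theorem without a separate analysis of the standard error.

The comparison also shows what studentization does not correct. The shape and scale of the simulated shocks may be wrong, but their means must be negligible in the sense of (iv). Centering each simulated shock is enough.

## A Appendix

### A.1 Proof of main results

#### A.1.1 Proof of Proposition 1

**Proof.** Under the null, $e=\epsilon$. Given $(S,\epsilon)$, the variables $\hat T,T^{*(1)},\dots,T^{*(L)}$ are therefore iid with distribution function $H_b$. The first test has level $\alpha$ by the definition of a quantile. The second rejects exactly when $\hat T$ strictly exceeds at least $n$ simulated values. Among any $L+1$ numbers, at most $L+1-n$ strictly exceed $n$ of the others. By symmetry, the rejection probability is at most $(L+1-n)/(L+1)<\alpha$. ∎

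#### A.1.2 Proof of Proposition 2

**Proof of Lemma 1.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $[1/2,2]$ and has $\chi(1)=1$. Put

$$
F(x,y)=h(x/\sqrt y)\,\chi(y),
$$

with $F=0$ for $y\le0$. The function $F$ vanishes off the strip $1/2\le y\le2$ and is a constant multiple of $\chi(y)$ far out along either end of it. So $F$ is smooth and each of its derivatives is bounded. Hence, uniformly in $w\in\mathbb R^2$,

$$
F\big(w+(x,y)\big)=F(w)+F_x(w)\,x+F_y(w)\,y+\tfrac12F_{xx}(w)\,x^2+O\big(|x|^3+|y|^{3/2}\big). \tag{2}
$$

Indeed, let $\rho=\max(|x|,|y|^{1/2})$. If $\rho\le1$, this is Taylor's formula, since the omitted monomials $xy$ and $y^2$ are at most $\rho^3$ in absolute value. If $\rho>1$, every term is $O(\rho^3)$.

Let $\gamma_j$ be normal with the mean and variance of $\xi_j$, with all the $\xi_j$ and $\gamma_j$ mutually independent. Set

$$
U_j=(\xi_j,\ \xi_j^2),\qquad V_j=(\gamma_j,\ \mathbb E\xi_j^2),\qquad w_j=\sum_{k<j}U_k+\sum_{k>j}V_k .
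$$

Each of $x$, $y$ and $x^2$ has the same expectation at $(x,y)=U_j$ as at $(x,y)=V_j$. In both cases the remainder in (2) has expectation $O(\mathbb E|\xi_j|^3)$, because $\mathbb E|\gamma_j|^3\le3(\mathbb E\xi_j^2)^{3/2}\le3\,\mathbb E|\xi_j|^3$. Since $w_j$ is independent of $(U_j,V_j)$, it follows that

$$
|\mathbb EF(w_j+U_j)-\mathbb EF(w_j+V_j)|\le C\,\mathbb E|\xi_j|^3,
$$

where $C$ depends only on $h$. These differences telescope, because $w_j+U_j=w_{j+1}+V_{j+1}$. Also, $F(\sum_jU_j)\le h(T)$, and $\sum_jV_j$ has the law of $(G,1)$. Therefore

$$
\mathbb Eh(T)\ \ge\ \mathbb EF\Big(\sum_jU_j\Big)\ \ge\ \mathbb Eh(G)-C\sum_j\mathbb E|\xi_j|^3 .
$$

The same inequality for $1-h\in\mathcal C$ gives the upper bound. ∎

**Proof of Proposition 2.** We work on the event $0<q_J<\infty$, whose probability tends to one. Put $\tau_J=(1-d_J/q_J)^{1/2}\in[0,1]$ and $\psi_h(\tau)=\mathbb Eh(\tau W)$. Apply Lemma 1 under $\mathbb P_*$ to the variables $\xi_j/\sqrt{q_J}$, for which $T=T_1^*$ and $G=m_J/\sqrt{q_J}+\tau_JW$. By Cauchy–Schwarz, $\sum_j\mathbb E_*|\xi_j|^3\le\sqrt{q_J\kappa_J}$. So (i)–(iii) give, for every $h\in\mathcal C$,

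$$
|\mathbb E_*h(T_1^*)-\psi_h(\tau_J)|\le C_h\frac{\sqrt{\kappa_J}}{q_J}+\|h'\|_\infty\frac{|m_J|}{\sqrt{q_J}}=o_p(1). \tag{3}
$$

*Sufficiency.* Under (iv), $\tau_J\overset{p}{\to}1$, so $\mathbb E_*h(T_1^*)\overset{p}{\to}\mathbb Eh(W)$. Given $\delta>0$, choose one $h\in\mathcal C$ between the indicators of $(-\infty,c-\delta]$ and $(-\infty,c]$, and another between those of $(-\infty,c]$ and $(-\infty,c+\delta]$. Then

$$
\Phi(c-\delta)-o_p(1)\le\mathbb P_*[T_1^*\le c]\le\Phi(c+\delta)+o_p(1).
$$

Since $\delta$ is arbitrary, the normal limit follows.

*Necessity.* Assume the normal limit. Take a nonincreasing $h\in\mathcal C$ with $h(1)=1$ and $h(2)=0$, so that $h(t)=\int_1^2\mathbf 1\{t\le c\}\,|h'(c)|\,dc$. Bounded convergence gives $\mathbb E_*h(T_1^*)\to\psi_h(1)$ in $L^1$, and (3) then gives $\psi_h(\tau_J)\overset{p}{\to}\psi_h(1)$. The function $\psi_h(\tau)=\int_1^2\Phi(c/\tau)\,|h'(c)|\,dc$, with $\psi_h(0)=1$, is strictly decreasing on $[0,1]$. Hence $\tau_J\overset{p}{\to}1$, and $d_J=q_J(1-\tau_J^2)\overset{p}{\to}0$. ∎

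#### A.1.3 Proof of Proposition 3

**Proof.** By (a), we may work on the event $Z^{*\prime}Z^*>0$. Let $A=\sum_j\xi_j=Z^{*\prime}e/\sqrt{v_J}$. Since $\mathbb E_*A^2\le m_J^2+q_J=O_p(1)$, Markov's inequality gives $A=O_p(1)$. Thus

$$
Nv_J^{-1/2}(\hat\beta^*-b)=\frac{A}{N^{-1}Z^{*\prime}Z^*}=O_p(1).
$$

Put $r_j=g_j^*\sum_is_{ij}Z_i^*/Z^{*\prime}Z^*$. By (a) and (b), the Euclidean norm $\|r\|$ is $o_p(1)$. Replacing $e$ with $e-Z^*(Z^{*\prime}e)/(Z^{*\prime}Z^*)$ turns $\xi_j$ into $\xi_j-Ar_j$. Hence

$$
T_2^*=\frac{A}{\|\xi-Ar\|}=\frac{T_1^*}{\|u-T_1^*r\|}, \tag{4}
$$

where $u=\xi/\|\xi\|$, or any unit vector if $\xi=0$. By the triangle inequality, the last denominator differs from $1$ by at most $|T_1^*|\,\|r\|$.

Apply (3) to an $h\in\mathcal C$ that equals $1$ on $[-M,M]$ and vanishes outside $[-M-1,M+1]$. Since $\tau_J\le1$, this gives $\mathbb P[|T_1^*|\le M+1]\ge\mathbb P[|W|\le M]-o(1)$. So $T_1^*=O_p(1)$, and (4) yields $T_2^*-T_1^*=o_p(1)$.

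Each $h\in\mathcal C$ is bounded and Lipschitz, so $\mathbb E|h(T_2^*)-h(T_1^*)|\to0$. By (3), $\mathbb E_*h(T_2^*)=\psi_h(\tau_J)+o_p(1)$. This is the only property of the statistic used in the sufficiency and necessity arguments above, so both apply to $T_2^*$. ∎

The $r_j$ are the Rotemberg weights (Goldsmith-Pinkham et al., 2020) of the simulated regression. When they all equal $1/J$, (4) reduces to the classical relation between Student's statistic and the self-normalized sum (Efron, 1969).

#### A.1.4 Proof of Corollary 1

**Proof.** Let $z=\Phi^{-1}(1-\alpha)\ge0$. For each $\delta>0$, we have $H_b(z-\delta)<1-\alpha<H_b(z+\delta)$ with probability tending to one. So the critical value of the first test tends to $z$ in probability, and the rejection probability tends to $1-\Phi(\lambda z)\le\alpha$. The same argument covers the second test when $L\to\infty$, because $\mathbb E(\hat H_b(c)-H_b(c))^2=O(1/L)$ and $(n+1)/(L+1)\to1-\alpha$.

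Now fix $L$. We may assume $n\le L$, since otherwise the second test never rejects. By conditional independence,

$$
\mathbb P\big[\hat T\le c_0,\ T^{*(l)}\le c_l\text{ for all }l\big]=\mathbb E\Big[\mathbf 1\{\hat T\le c_0\}\prod_lH_b(c_l)\Big]\to\Phi(\lambda c_0)\prod_l\Phi(c_l).
$$

The rejection probability therefore tends to $1-\mathbb E\Phi(\lambda R)$, where $R$ is the $n$-th smallest of $L$ independent standard normals. The density of $R$ is proportional to $\Phi^{n-1}(1-\Phi)^{L-n}\Phi'$. As $\alpha\le1/2$ implies $n-1\ge L-n$, this density is at least as large at $x>0$ as at $-x$. Hence $\mathbb E\Phi(\lambda R)\ge\mathbb E\Phi(R)=n/(L+1)>1-\alpha$.

Finally, $-\hat T$ and $-T^*$ have the same limit laws as $\hat T$ and $T^*$, so the argument applies to $-T$. ∎

### A.2 Examples of simulation distributions

**Centered schemes.** AFO's three examples are resampling from the recentered empirical distribution of the shocks, independent standard normal draws, and independent fair sign changes of the observed shocks. In each, $\mathbb E_*g_j^*=0$ for all $j$, so $m_J=d_J=0$. Conditions (i) and (iv) hold, and Proposition 2 gives AFO's conclusion under exactly their conditions (ii) and (iii).

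**A scheme that violates (iv).** Let $N=J$, let $S$ be the identity matrix, and let $X=g$ have iid entries uniform on $\{-1,1\}$. Take $\beta_i=b=0$ and $\epsilon_i=(-1)^i$, so that the null is true and $v_J=J$. Independently of the data, draw iid $g_j^*$ equal to $1$ with probability $0.9$ and to $-1$ otherwise. Then $\xi_j=(-1)^jg_j^*/\sqrt J$, and

$$
|m_J|\le J^{-1/2},\qquad q_J=1,\qquad\kappa_J=1/J,\qquad d_J=0.64 .
$$

Conditions (i)–(iii) hold, but $\tau_J=0.6$, so by (3) the simulated statistic converges to $N(0,0.36)$. The observed statistic $\hat T_1=J^{-1/2}\sum_j(-1)^jg_j$ converges to $N(0,1)$ by Lemma 1. The equal-tailed 5% test based on $H_b$ therefore rejects the true null with limiting probability $2\Phi\big(-0.6\,\Phi^{-1}(0.975)\big)\approx0.24$.
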